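# The Exact Price of Quantizing Gradients at Several Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single worker can quantize its gradients to finitely many bits per coordinate without changing the contraction factor of gradient descent or of the heavy ball method. Lin, Kostina and Hassibi proved this and left open what happens with several workers. We show that with two or more workers, no finite bit rate preserves the optimal dimension-free contraction factor, however the workers choose their query points and messages. This follows from an exact solution of planted least squares with Gaussian features in high dimension. For every number of workers, number of rounds and target error, we determine the least number of bits per dimension that suffices. An error-feedback method attains it, and with fewer bits every protocol fails with probability tending to one. At high rates the tradeoff between bits and contraction factor has a closed form.

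## 1 Introduction

Training data are often spread over several machines whose links to a master are slow. Suppose that $n$ pairs $(\mathbf x_i,y_i)\in\mathbb R^d\times\mathbb R$ are divided among $K$ workers, and that the master wants to solve

$$\min_{\mathbf w\in\mathbb R^d}\ \sum_{k=1}^K\mathcal L_k(\mathbf w),\qquad \mathcal L_k(\mathbf w)=\frac1{2d}\sum_{i\text{ at worker }k}(\langle \mathbf x_i,\mathbf w\rangle-y_i)^2. \tag{1.1}$$

If the sum has condition number $\kappa$, gradient descent shrinks the error by the factor $\sigma_{\rm GD}=\frac{\kappa-1}{\kappa+1}$ per round. The heavy ball method achieves $\sigma_{\rm HB}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, which is optimal in high dimension.

Now allow only $Rd$ bits per round. Lin, Kostina and Hassibi [2] proved the lower bounds $\max\{\sigma_{\rm GD},2^{-R}\}$ for quantized gradient descent and $\max\{\sigma_{\rm HB},2^{-R}\}$ for more general gradient methods. For one worker they introduced *differential quantization*, in which the worker shifts its query point to cancel its past quantization errors. It attains the first bound as $d\to\infty$, and it attains $\sigma_{\rm HB}$ above a finite rate.

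The construction breaks down for $K\ge2$, because no worker knows the errors stored by the others. They left two questions open. Can several workers attain these bounds? How should each worker compensate for its own errors?

Our starting point is the analysis of quantized SGD for ReLUs by Mousavi Kalan, Soltanolkotabi and Avestimehr [1]. In their planted Gaussian model every local gradient vanishes at the solution. Sampling noise and quantization noise are then both proportional to the current error, so a fixed number of bits sustains geometric convergence. In [1] this proportionality is an upper bound for one algorithm. We turn it into an exact law for all protocols: a worker's gradients amount to a Gaussian observation of the planted vector, with noise proportional to the error of its best query. This gives the following results.

- We find the exact number of bits per dimension needed to reach a given error in a given number of rounds, together with an optimal compensation rule.
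- We bound the rate needed for each contraction factor from both sides. We obtain it in closed form at high rates and in the limit of many workers.
- We answer the attainability question of [2] in the negative for dimension-free guarantees, already for two quadratics with a common minimizer.

## 2 Algorithms: quantized protocols and error compensation

We first define the class of protocols covered by the lower bound, and then the method that meets it. We write $\log$ for the base-two logarithm.

### 2.1 Quantized gradient protocols

Fix $K\ge1$ and $\alpha>1$, put $a=\alpha/K$, and let $d\to\infty$. Worker $k$ has $n_k$ samples, with $n_k/d\to a$. The features are i.i.d. $\mathcal N(\mathbf 0,\mathbf I)$, the planted vector $\mathbf w^*$ is independent and uniform on the unit sphere, and $y_i=\langle\mathbf x_i,\mathbf w^*\rangle$. Thus

$$\nabla\mathcal L_k(\mathbf w)=\mathbf H_k(\mathbf w-\mathbf w^*),\qquad \mathbf H_k=\frac1d\sum_{i\text{ at worker }k}\mathbf x_i\mathbf x_i^T .$$

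The extreme eigenvalues of $\sum_k\mathbf H_k$ converge to $(\sqrt\alpha\pm1)^2$ [3], so in this model $\sigma_{\rm HB}\to1/\sqrt\alpha$.

In round $t$ of a *$T$-round protocol*, worker $k$ chooses a point $\mathbf z_{k,t}$ and receives $\nabla\mathcal L_k(\mathbf z_{k,t})$. As in [2], this is its only access to the data. The workers then send bits to the master. Broadcasts from the master are free, so all bits are public.

Queries and bits may be arbitrary measurable functions of the worker's gradients so far, the earlier bits and a shared random seed. Workers may speak many times in a round, in an order determined by the public information. The output $\hat{\mathbf w}$ is a function of the bits and the seed.

### 2.2 Compensating for quantization errors at several workers

Call $c\,\mathbf w^*+\sqrt c\,\mathbf g$, with $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I/d)$, an observation of *precision* $c$. Precisions add when independent observations are summed. In our method, worker $k$ releases precision $p_{k,t}\ge0$ in round $t$ and stores the remainder. We call the array $p$ a *schedule*. Starting from $N_{k,0}=Q_{k,0}=0$, it determines

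$$P_t=1+\sum_k\sum_{\tau\le t}p_{k,\tau},\qquad Q_{k,t}=P_{t-1}+N_{k,t-1},\qquad N_{k,t}=aQ_{k,t}-\sum_{\tau\le t}p_{k,\tau}. \tag{2.1}$$

Here $1/P_t$ will be the master's squared error, $1/Q_{k,t}$ the squared error of a query, and $N_{k,t}$ the precision in storage. For $t\ge1$ these relations give

$$\begin{aligned}A_{k,t}&:=N_{k,t}+p_{k,t}=N_{k,t-1}+a(Q_{k,t}-Q_{k,t-1}),\\ Q_{k,t+1}-Q_{k,t}&=a(Q_{k,t}-Q_{k,t-1})+\sum_{l\ne k}p_{l,t}.\end{aligned}\tag{2.2}$$

In particular $Q_{k,t}$ is strictly increasing in $t$. A schedule is *admissible* if $N_{k,t}>0$ for all $k$ and $1\le t\le T$. Its *cost* is

$$C(p)=\frac12\sum_{k=1}^K\sum_{t=1}^T\log\Big(1+\frac{p_{k,t}}{N_{k,t}}\Big).$$

**Algorithm 1.** Take an admissible schedule and set $\mathbf s_0=\mathbf m_{k,0}=\mathbf z_{k,0}=\mathbf 0$. In round $t$:

1. The master broadcasts $\mathbf s_{t-1}$. Worker $k$ queries $\mathbf z_{k,t}=(\mathbf s_{t-1}+\mathbf m_{k,t-1})/Q_{k,t}$.
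2. It forms $\mathbf m^+_{k,t}=\mathbf m_{k,t-1}+a(Q_{k,t}\mathbf z_{k,t}-Q_{k,t-1}\mathbf z_{k,t-1})-Q_{k,t}\nabla\mathcal L_k(\mathbf z_{k,t})$.
3. It quantizes $\mathbf m^+_{k,t}$ to $\mathbf u_{k,t}$ and stores the error $\mathbf m_{k,t}=\mathbf m^+_{k,t}-\mathbf u_{k,t}$.
4. The master decodes the messages and sets $\mathbf s_t=\mathbf s_{t-1}+\sum_k\mathbf u_{k,t}$.

The output is $\hat{\mathbf w}=\mathbf s_T/P_T$.

To describe the quantizer, drop the indices $k,t$. If $p=0$, then $\mathbf u=\mathbf 0$ and nothing is sent. Otherwise the seed supplies a fresh codebook of $\lceil(A(1+p)/N)^{d/2}\rceil$ independent uniform points on the sphere of radius $\sqrt{p+p^2}$. The vector $\mathbf u$ is the codeword nearest to $\mathbf m^+$.

The master decodes the workers in order. Let $\mathbf s$ be the sum of all codewords decoded before this one, and let $P$ be one plus the sum of their precisions. Each codeword carries an independent uniform label of

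$$\Big\lceil\frac d2\log\frac{P+p}{P}+\frac d2\log\frac AN+\epsilon d\Big\rceil \tag{2.3}$$

bits, where $\epsilon>0$ is a slack parameter. The worker sends the label of $\mathbf u$. Among the codewords with that label, the master picks one maximizing the inner product with $\mathbf s$. The workers can therefore transmit simultaneously, once per round.

## 3 Main results

### 3.1 The exact number of bits

**Theorem 3.1.** *Fix $T\ge1$ and $0<D<1$. With $\inf\emptyset=\infty$, define*

$$B_T(D)=\frac12\log\frac1D+\inf\{C(p):\ p\text{ admissible},\ P_T\ge1/D\}.$$

*The following hold as $d\to\infty$.*

*(I) If $B>B_T(D)$, then Algorithm 1, with a suitable schedule and slack, sends at most $Bd$ bits and $\|\hat{\mathbf w}-\mathbf w^*\|^2\to D$ in probability.*

*(II) If $B<B_T(D)$, then every sequence of $T$-round protocols sending at most $Bd$ bits satisfies $\mathbb P(\|\hat{\mathbf w}-\mathbf w^*\|^2\le D)\to0$.*

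**Remark 1.** The first term of $B_T(D)$ is the cost of describing $\mathbf w^*$ to accuracy $D$. The second pays for the sampling noise that the workers unavoidably describe along with it.

**Remark 2.** The theorem answers the compensation question in this model. A worker should add its stored error to the public state, renormalize as in step 1, and take a momentum step there. No other rule, linear or not, needs fewer bits to leading order.

### 3.2 Bit rate versus contraction factor

Say that $\sigma\in(0,1)$ is *attainable at sum rate $R$* if there are constants $c_T$, independent of $d$ and with $c_T^{1/T}\to1$, such that the following holds. For every $T$, some sequence of protocols sends at most $Rd$ bits per round and achieves $\|\hat{\mathbf w}-\mathbf w^*\|\le c_T\sigma^T$ with probability tending to one. Let $R^*(\sigma)$ be the infimum of such $R$.

For $1<\gamma<\alpha$, put

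$$\begin{aligned}R_+(\gamma)&=\frac12\log\gamma+\frac K2\log\Big(1+\frac{(\gamma-1)(\gamma-a)_+}{\gamma(\alpha-\gamma)}\Big),\\ R_-(\gamma)&=\frac12\log\gamma+\frac K2\log\Big(1+\frac{(\gamma-1)(\gamma-a)_+}{\gamma(\alpha+a-\gamma)}\Big).\end{aligned}$$

**Theorem 3.2.** *Let $\gamma=\sigma^{-2}\in(1,\alpha)$. Then*

$$R_-(\gamma)\le R^*(\sigma)\le R_+(\gamma).$$

*Moreover, $R^*(\sigma)=R_+(\gamma)$ if $\gamma\le a$ or if $\alpha-\gamma<(\alpha-1)/1000$. If $K\ge2$, then $R^*(\sigma)=\infty$ for all $\sigma\le1/\sqrt\alpha$.*

**Remark 3.** For $\gamma<\alpha$, the single-worker law $R^*(\sigma)=\log(1/\sigma)$ holds exactly when $\gamma\le a$. This is the range in which one worker could reach that speed from its own data.

**Remark 4.** The last condition for equality holds whenever the second term of $R_+$ is at least five bits per worker. For $K\ge2$, the best factor $\sigma^*(R)$ therefore satisfies

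$$\sigma^*(R)-\frac1{\sqrt\alpha}\sim\frac{(K-1)(\alpha-1)}{2K}\,\alpha^{1/K-3/2}\,4^{-R/K}\qquad(R\to\infty).$$

**Remark 5.** We do not have a closed form at intermediate rates for fixed $K$, although Theorem 3.1 still gives the least total number of bits. As $K\to\infty$ with $\alpha$ fixed, the two bounds agree to leading order. The best factor at $r$ bits per coordinate per worker is then given by $\sigma^{-2}=\alpha-(\alpha-1)4^{-r}$.

We next return to the worst-case question of [2]. Attainability on a class of problems means that the guarantee above holds uniformly over the class.

**Corollary 3.3.** *Let $K\ge2$, $0<\mu<L$ and $\kappa=L/\mu$. Consider all $K$-tuples of convex quadratics that have a common minimizer in the unit ball and whose average has Hessian eigenvalues in $[\mu,L]$. On this class:*

*(I) $\sigma_{\rm HB}$ is not attainable at any finite sum rate.*

*(II) If $\kappa\ge34$, then $2^{-R}$ is not attainable at sum rate $R$ for any $R>0$.*

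**Remark 6.** The order of limits matters. In [2] the contraction factor is defined at a given dimension, while we require the guarantee to hold uniformly in the dimension. Some such requirement is needed for unrestricted protocols. At fixed $d$ a worker learns its whole gradient map from $d+1$ queries, and $\sigma_{\rm HB}$ ceases to be a lower bound.

## 4 Numerical values

The table evaluates Theorem 3.2 for $K=40$ and $\alpha=5$, the proportions of the first cluster experiment in [1]. Entries are bits per coordinate, per worker and per round. They come from the formulas, not from simulations.

| $\gamma$ | $\sigma$ | $\log(1/\sigma)/K$ | $R^*(\sigma)/K$ |
|---|---|---|---|
| 2 | 0.70711 | 0.0125 | between 0.20 and 0.21 |
| 4 | 0.50000 | 0.0250 | between 0.94 and 1.01 |
| 4.999 | 0.44726 | 0.0290 | 5.99 |
| 5 | 0.44721 | 0.0290 | $\infty$ |

One bit per worker comes close to the unquantized speed, and six bits make the loss tiny. The single-worker law in the third column underestimates the requirement by more than a factor of ten in every row.

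## 5 Related work

The closest work is [2]. For several workers it analyzes quantization without error compensation, and its bound on the contraction factor exceeds $\sigma_{\rm GD}$ at every finite rate. It does not decide whether a loss is necessary. The paper [1] shows that QSGD [4] fits a planted ReLU within a constant factor of the iteration bound for SGD. Storing and resending quantization errors goes back to [5] and was analyzed in [6]. Zhu, Baron and Beirami [7] optimize coding rates over the iterations of one particular method, multi-processor approximate message passing.

Bit complexity for unrestricted protocols is studied in [8–11], and lower bounds for methods built on unbiased compressors appear in [12]. These bounds hold up to constant or logarithmic factors, so they cannot distinguish an unchanged contraction factor from a slightly worse one. Without a bit constraint, optimal first-order methods for Gaussian designs are known [13, 14]. Lemma 6.1 below is an adaptive form of the Bartlett decomposition, close to the Wishart conditioning argument of [15].

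For $T=1$, the formula in Theorem 3.1 is the sum rate of the quadratic Gaussian CEO problem [16, 17]. Our encoder uses Wyner–Ziv binning [18] with successive decoding, as in [19]. Kostina and Hassibi [20] study a causal CEO problem with fixed observation channels. In our problem the quality of each observation depends on the earlier messages. The lower bound borrows Ahlswede's idea of wringing out dependence with a little side information [21]. Its volume computation parallels the Gaussian sequential rate-distortion bound of [22].

## 6 Proofs

In Sections 6.1 and 6.2, $K$ and $T$ are fixed, and $o(1)$ denotes a scalar or vector tending to zero in probability. We use the standard fact that a spherical cap of fixed half-angle $\theta\in(0,\pi/2]$ has normalized measure $(\sin\theta)^de^{o(d)}$.

### 6.1 Analysis of Algorithm 1 (Proof of Theorem 3.1(I))

For any protocol, put $\mathbf v_{k,t}=\mathbf z_{k,t}-\mathbf w^*$. Let $\mathbf q_{k,1},\mathbf q_{k,2},\dots$ be the Gram–Schmidt orthonormalization of $\mathbf v_{k,1},\mathbf v_{k,2},\dots$, completed by a fixed rule in case of dependence. The following lemma is proved in Section 6.1.1.

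**Lemma 6.1.** *There are vectors $\boldsymbol\ell_{k,t}$ and i.i.d. $\mathcal N(\mathbf 0,\mathbf I/d)$ vectors $\mathbf g_{k,t}$ such that*

$$\nabla\mathcal L_k(\mathbf z_{k,t})=\sum_{\tau\le t}\langle\boldsymbol\ell_{k,\tau},\mathbf v_{k,t}\rangle\boldsymbol\ell_{k,\tau},\qquad \boldsymbol\ell_{k,t}=\sqrt a\,\mathbf q_{k,t}+\mathbf g_{k,t}+o(1). \tag{6.1}$$

*The last coefficient in the sum is almost surely nonzero when $\mathbf v_{k,1},\dots,\mathbf v_{k,t}$ are linearly independent. The vectors $(\mathbf g_{k,t})_k$ are jointly independent of $\mathbf w^*$, the seed and all earlier rounds. Worker $k$'s vectors are functions of $\mathbf w^*$, its queries and a variable $\omega_k$, where $\omega_1,\dots,\omega_K,\mathbf w^*$ are independent.*

Choose an admissible schedule with $P_T\ge1/D$ and $\frac12\log(1/D)+C(p)<B$. Lowering the entries of the last active round preserves admissibility, by (2.2), and does not raise the cost. We may thus assume $P_T=1/D$.

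*A scalar model.* Let $W,G_{k,t},Z_{k,t}$ be independent standard Gaussians, and put $\beta_{k,t}=\sqrt{a(Q_{k,t}-Q_{k,t-1})}$. Suppressing $k$, define $M_0=0$ and

$$M_t^+=M_{t-1}+\beta_t^2W-\beta_tG_t,\qquad U_t=\frac{p_t}{A_t}M_t^++\sqrt{\frac{p_tN_t}{A_t}}\,Z_t,\qquad M_t=M_t^+-U_t .$$

We claim that the noises $U_\tau-p_\tau W$ for $\tau\le t$ and $M_t-N_tW$ are independent, with variances $p_\tau$ and $N_t$. Assume this for $t-1$. By (2.2), $M_t^+-A_tW$ has variance $A_t$, and it is independent of the noises in $U_1,\dots,U_{t-1}$. The two new noises then have variances $p_t$ and $N_t$, and covariance $p_tN_t/A_t-p_tN_t/A_t=0$. This proves the claim. The noises are also independent across workers and independent of $W$.

Before round $t$, worker $k$ knows its own $\beta_\tau^2W-\beta_\tau G_\tau$ and $Z_\tau$, and the other workers' $U_{l,\tau}$, for $\tau<t$. Its own observations sum to $\sum_{\tau<t}U_{k,\tau}+M_{k,t-1}$. Its posterior mean of $W$ is therefore

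$$\hat W_{k,t}=\frac1{Q_{k,t}}\Big(\sum_l\sum_{\tau<t}U_{l,\tau}+M_{k,t-1}\Big),$$

with posterior variance $1/Q_{k,t}$. The error $\hat W_{k,t}-W$ is uncorrelated with everything the worker knows. In particular,

$$\mathbb E(\hat W_{k,\tau}-W)(\hat W_{k,t}-W)=1/Q_{k,t}\qquad(\tau\le t). \tag{6.2}$$

*The vectors follow the scalars.* Suppose for now that the master is given the correct codewords. We show by induction that inner products among $\mathbf w^*,\mathbf g,\mathbf z,\mathbf m^+,\mathbf u,\mathbf m$ converge in probability to the covariances of the corresponding $W,G,\hat W,M^+,U,M$.

Consider the gradient step. By (6.2) and the strict growth of $Q_t$, the limiting Gram matrix of $\mathbf v_1,\dots,\mathbf v_t$ is nonsingular, and

$$\mathbf q_t=\frac{Q_t\mathbf v_t-Q_{t-1}\mathbf v_{t-1}}{\sqrt{Q_t-Q_{t-1}}}+o(1).$$

Inserting this in (6.1) gives

$$\beta_t\boldsymbol\ell_t=a(Q_t\mathbf z_t-Q_{t-1}\mathbf z_{t-1})-(\beta_t^2\mathbf w^*-\beta_t\mathbf g_t)+o(1). \tag{6.3}$$

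For $\tau<t$, (6.3) shows that $\boldsymbol\ell_\tau$ corresponds to a scalar known to the worker. Hence $\langle\boldsymbol\ell_\tau,\mathbf v_t\rangle=o(1)$. Also $\langle\boldsymbol\ell_t,\mathbf v_t\rangle=\beta_t/Q_t+o(1)$. It follows that $Q_t\nabla\mathcal L_k(\mathbf z_t)=\beta_t\boldsymbol\ell_t+o(1)$, and step 2 yields

$$\mathbf m_t^+=\mathbf m_{t-1}+\beta_t^2\mathbf w^*-\beta_t\mathbf g_t+o(1).$$

Consider next the quantization step. By the cap estimate, the squared sine of the angle between $\mathbf m^+$ and the nearest codeword tends to $N/(A(1+p))$. This equals $1-\operatorname{Corr}(M^+,U)^2$, and $\|\mathbf u\|^2=p+p^2=\mathbb EU^2$. Given all earlier vectors, the part of $\mathbf u$ orthogonal to $\mathbf m^+$ has a uniform direction. It is therefore asymptotically orthogonal to those vectors, just as $Z_t$ is uncorrelated with all earlier scalars. This completes the induction, and gives $\|\hat{\mathbf w}-\mathbf w^*\|^2\to1/P_T$.

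*Decoding.* The vector $\mathbf s$ used by the decoder is independent of the current codebook. It corresponds to an observation of precision $P-1$. If $P>1$, its angle with the correct codeword is asymptotically acute, with squared sine tending to

$$1-\frac{p(P-1)}{(1+p)P}=\frac{P+p}{(1+p)P}.$$

By the cap estimate and Markov's inequality, with probability tending to one at most

$$\Big(\frac{A(P+p)}{NP}\Big)^{d/2}2^{\epsilon d/2}$$

codewords have as large an inner product with $\mathbf s$. For $P=1$ this bounds the size of the whole codebook. By (2.3), the probability that a wrong one among them has the transmitted label tends to zero.

Finally, the first terms in (2.3) telescope. The total length is $d\big(\frac12\log P_T+C(p)\big)$ plus at most $KT(\epsilon d+1)$. This is below $Bd$ for small $\epsilon$ and large $d$. ∎

#### 6.1.1 Proof of Lemma 6.1

Suppress $k$, and let $\mathbf X_0$ be the worker's feature matrix divided by $\sqrt d$. Define

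$$\boldsymbol\phi_t=\frac{\mathbf X_{t-1}\mathbf q_t}{\|\mathbf X_{t-1}\mathbf q_t\|},\qquad\boldsymbol\ell_t=\mathbf X_{t-1}^T\boldsymbol\phi_t,\qquad\mathbf X_t=\mathbf X_{t-1}-\boldsymbol\phi_t\boldsymbol\ell_t^T .$$

Then $\mathbf X_t\mathbf q_\tau=\mathbf 0$ for $\tau\le t$, and $\mathbf H=\sum_{\tau\le t}\boldsymbol\ell_\tau\boldsymbol\ell_\tau^T+\mathbf X_t^T\mathbf X_t$. This gives the first identity in (6.1), with last coefficient $\|\mathbf X_{t-1}\mathbf q_t\|\langle\mathbf q_t,\mathbf v_t\rangle$.

Condition on $\mathbf w^*$, the seed and all vectors constructed in earlier rounds. This fixes the queries of round $t$. The induction hypothesis is that the workers' matrices $\mathbf X_{t-1}$ are conditionally independent. Each is distributed as an i.i.d. $\mathcal N(0,1/d)$ matrix with the earlier $\boldsymbol\phi$'s projected out on the left and the earlier $\mathbf q$'s projected out on the right.

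The vector $\mathbf X_{t-1}\mathbf q_t$ has norm $\sqrt a+o(1)$ and is independent of $\mathbf Y=\mathbf X_{t-1}(\mathbf I-\mathbf q_t\mathbf q_t^T)$. Given this vector, $\mathbf Y^T\boldsymbol\phi_t$ and $(\mathbf I-\boldsymbol\phi_t\boldsymbol\phi_t^T)\mathbf Y=\mathbf X_t$ are orthogonal projections of a Gaussian matrix, and so are independent. This continues the induction.

We have $\boldsymbol\ell_t=\|\mathbf X_{t-1}\mathbf q_t\|\mathbf q_t+\mathbf Y^T\boldsymbol\phi_t$. The last term is Gaussian with variance $1/d$ in each direction orthogonal to $\mathbf q_1,\dots,\mathbf q_t$. Add auxiliary independent $\mathcal N(0,1/d)$ components along these $t$ directions to obtain $\mathbf g_t$. This changes it by $o(1)$. Let $\omega_k$ consist of $\mathbf X_0$ and the auxiliary variables. ∎

### 6.2 A lower bound for all protocols (Proof of Theorem 3.1(II))

Call $\|\hat{\mathbf w}-\mathbf w^*\|^2\le D$ *success*, and suppose that its probability does not tend to zero. We show $B\ge B_T(D)$.

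Fixing the seed makes the protocols deterministic. We may also assume that each worker's queries are affinely independent. Indeed, the gradient is already known on the affine hull of its earlier queries, so a query there can be replaced by one outside.

Write $\mathbf q_{k,t}=\sum_{\tau\le t}\lambda_\tau\mathbf v_{k,\tau}$, and now define $\beta_{k,t}=\sqrt a\sum_\tau\lambda_\tau$. If these $\mathbf v$'s are dependent, set $\beta_{k,t}=0$. Put

$$J_{k,t}=\sum_{\tau\le t}\beta_{k,\tau}^2,\qquad\mathbf b_{k,t}=\sum_{\tau\le t}\beta_{k,\tau}\mathbf g_{k,\tau},\qquad\boldsymbol\xi_t=\mathbf w^*+\sum_k\mathbf b_{k,t}.$$

We use two lemmas, proved in Sections 6.2.1 and 6.2.2.

**Lemma 6.2.** *With probability tending to one, all $|\beta_{k,t}|$ are at most a constant independent of $d$. Moreover,*

$$\beta_{k,\tau}=-\sqrt a\,\langle\mathbf q_{k,\tau},\boldsymbol\xi_t\rangle+o(1)\qquad(\tau\le t+1\le T), \tag{6.4}$$

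*and on success $\langle\mathbf w^*-\hat{\mathbf w},\boldsymbol\xi_T\rangle=1+o(1)$.*

Redefine $\mathbf b_{k,t}$ to be zero when its norm exceeds a large constant. This affects an event of vanishing probability.

**Lemma 6.3.** *One can append symbols to the transcript after each round, determined by $\mathbf w^*$ and the rounds so far, such that the enlarged transcript takes at most $2^{Bd+o(d)}$ values and the following holds. Let $\mathcal G_t$ be generated by $\mathbf w^*$ and the enlarged transcript through round $t$. Put*

$$\hat{\mathbf b}_{k,t}=\mathbb E[\mathbf b_{k,t}\mid\mathcal G_t],\qquad\mathbf e_{k,t}=\mathbf b_{k,t}-\hat{\mathbf b}_{k,t}.$$

*Then $\langle\mathbf e_{k,t},\mathbf v\rangle=o(1)$ for every bounded vector $\mathbf v$ determined by $\mathcal G_t$ and $(\omega_l)_{l\ne k}$.*

*Step 1: constraints on precision.* Put $j_{k,t}=\|\hat{\mathbf b}_{k,t}\|^2$. The vectors $\mathbf w^*$ and $\mathbf g_{k,t}$ are asymptotically orthonormal. Together with Lemma 6.3, this gives

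$$\|\boldsymbol\xi_t\|^2=1+\sum_kJ_{k,t}+o(1),\qquad\|\mathbf e_{k,t}\|^2=J_{k,t}-j_{k,t}+o(1). \tag{6.5}$$

We also have

$$\hat{\mathbf b}_{k,t+1}=\hat{\mathbf b}_{k,t}+\mathbf e_{k,t}+\beta_{k,t+1}\mathbf g_{k,t+1}-\mathbf e_{k,t+1}+o(1).$$

Every term on the right after the first is asymptotically orthogonal to $\hat{\mathbf b}_{k,t}$. By Cauchy–Schwarz,

$$j_{k,t}\le\sqrt{j_{k,t}\,j_{k,t+1}}+o(1). \tag{6.6}$$

For a set $E$ of workers, let $\boldsymbol\xi_t^E=\boldsymbol\xi_t-\sum_{l\in E}\mathbf e_{l,t}$. This vector is determined by $\mathcal G_t$ and $(\omega_l)_{l\notin E}$. By Lemma 6.3, it and the vectors $\mathbf e_{l,t}$, $l\in E$, are asymptotically pairwise orthogonal. Hence

$$\|\boldsymbol\xi_t^E\|^2=1+\sum_{l\in E}j_{l,t}+\sum_{l\notin E}J_{l,t}+o(1).$$

Take $E$ to be all workers except $k$. The vectors $\mathbf q_{k,1},\dots,\mathbf q_{k,t+1}$ are determined by $\mathcal G_t$ and $\omega_k$, so $\boldsymbol\xi_t^E$ may replace $\boldsymbol\xi_t$ in (6.4). Bessel's inequality gives

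$$J_{k,t+1}\le a\Big(1+\sum_{l\ne k}j_{l,t}+J_{k,t}\Big)+o(1). \tag{6.7}$$

Now take $E$ to be all workers. Since $\mathbf w^*-\hat{\mathbf w}$ is determined by $\mathcal G_T$, on success $\langle\mathbf w^*-\hat{\mathbf w},\boldsymbol\xi_T^E\rangle=1+o(1)$. Therefore, on success,

$$1\le D\Big(1+\sum_lj_{l,T}\Big)+o(1). \tag{6.8}$$

*Step 2: extracting a schedule.* The array $(\beta_{k,t},j_{k,t})$ lies in a fixed compact set with probability tending to one. By compactness there is a deterministic array with the following property. For every $\epsilon>0$, the event $\mathcal E_\epsilon$ that success occurs and the random array is within $\epsilon$ of it has probability not tending to zero.

From now on $\beta,j,J$ denote these deterministic values. By (6.5) and (6.6), $j_{k,t}$ is nondecreasing and at most $J_{k,t}$. Relations (6.7) and (6.8) hold without error terms. Set $p_{k,t}=j_{k,t}-j_{k,t-1}$. Then $P_T\ge1/D$, and induction using (2.1) and (6.7) gives

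$$N_{k,t}\ge J_{k,t}-j_{k,t}\ge0. \tag{6.9}$$

*Step 3: counting transcripts.* Fix $\delta>0$ and introduce further independent vectors $\mathbf g_{k,0}\sim\mathcal N(\mathbf 0,\mathbf I/d)$. Suppressing $k$, define positive numbers $\rho_t$ and $r_t$ by

$$\rho_t^2=\delta+J_t-j_t,\qquad r_t^2=\rho_{t-1}^2+\beta_t^2=\rho_t^2+p_t.$$

Fix a value of $\mathbf w^*$ and a value of the enlarged transcript. These fix $\hat{\mathbf w}$ and all $\hat{\mathbf b}_t$. Consider the following affine functions of $(\mathbf g_0,\dots,\mathbf g_T)$:

$$\mathbf f_t=\frac1{\rho_t}\Big(\sqrt\delta\,\mathbf g_0+\sum_{1\le\tau\le t}\beta_\tau\mathbf g_\tau-\hat{\mathbf b}_t\Big),\qquad\mathbf h_t=\frac{\beta_t\mathbf f_{t-1}-\rho_{t-1}\mathbf g_t}{r_t}.$$

We have $\mathbf f_0=\mathbf g_0$. The pair $(\mathbf f_t,\mathbf h_t)$ is obtained from $(\mathbf f_{t-1},\mathbf g_t)$ by an orthogonal map, a dilation of the first component by $r_t/\rho_t$, and a translation. So the map $(\mathbf g_0,\dots,\mathbf g_T)\mapsto(\mathbf h_1,\dots,\mathbf h_T,\mathbf f_T)$ has absolute Jacobian $\prod_t(r_t/\rho_t)^d$.

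On $\mathcal E_\epsilon$, outside an event of vanishing probability, the actual transcript satisfies $\|\mathbf f_t\|=1+O(\epsilon)$ by (6.5). It also satisfies $\langle\mathbf f_{t-1},\mathbf g_t\rangle=O(\epsilon)$, because $\mathbf g_t$ is independent of the earlier rounds. Here constants may depend on $\delta$. Consequently, for all workers and rounds,

$$\|\mathbf h_t\|^2\le1+O(\epsilon),\qquad\|\mathbf f_T\|^2\le1+O(\epsilon),\qquad\|\mathbf g_t\|^2\ge1-\epsilon. \tag{6.10}$$

A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. On $\|\mathbf g\|^2\ge1-\epsilon$, the density of $\mathbf g$ is at most $(d/2\pi e)^{d/2}e^{\epsilon d/2}$. For each fixed $\mathbf w^*$ and transcript value, the set defined by (6.10) thus has Gaussian measure at most

$$e^{O(\epsilon d)}\prod_{k,t}(\rho_{k,t}/r_{k,t})^d .$$

For a fixed transcript value, success confines $\mathbf w^*$ to a cap of measure at most $D^{d/2}e^{o(d)}$. The $\mathbf g$'s are independent of $\mathbf w^*$, so a union bound over transcript values gives

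$$\mathbb P(\mathcal E_\epsilon)\le2^{Bd+O(\epsilon d)+o(d)}D^{d/2}\prod_{k,t}(\rho_{k,t}/r_{k,t})^d+o(1).$$

The left side does not tend to zero. Letting $d\to\infty$, then $\epsilon\to0$, and using (6.9), we obtain

$$B\ge\frac12\log\frac1D+\frac12\sum_{k,t}\log\Big(1+\frac{p_{k,t}}{\delta+N_{k,t}}\Big).$$

By (2.2) and (6.9), $N_{k,t}+p_{k,t}>0$. If some $N_{k,t}$ were zero, the right side would diverge as $\delta\to0$. So $p$ is admissible, and letting $\delta\to0$ gives $B\ge B_T(D)$. ∎

#### 6.2.1 Proof of Lemma 6.2

Let $O_t$ be the span of all queries and gradients through round $t$. Let $O_t^+$ also include the queries of round $t+1$, or the output if $t=T$.

We first record a symmetry. The law of $(\mathbf w^*,\mathbf H_1,\dots,\mathbf H_K)$ is invariant under $\mathbf w^*\mapsto\mathbf U\mathbf w^*$, $\mathbf H_k\mapsto\mathbf U\mathbf H_k\mathbf U^T$ for orthogonal $\mathbf U$. We claim that its conditional law, given the queries and gradients through round $t$, is invariant under all $\mathbf U$ fixing $O_t$ pointwise.

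Assume this for $t-1$. We may then apply an independent Haar element $\mathbf U$ of the subgroup fixing $O_{t-1}^+$ without changing the conditional law. This multiplies each gradient of round $t$ by $\mathbf U$. Given the original instance and the rotated gradients, $\mathbf U$ is uniform on a coset of the subgroup that also fixes those gradients. This proves the claim. Hence every unit vector $\boldsymbol\nu\perp O_t$ determined by this history satisfies

$$\mathbb E\langle\boldsymbol\nu,\mathbf w^*\rangle^2\le\frac1{d-2KT}. \tag{6.11}$$

We now prove by induction on $t$ that the projection of $\boldsymbol\xi_t$ onto $O_t^+$ is $o(1)$. Along with this we prove that, with probability tending to one, each worker's $\mathbf v$'s through round $t$ are linearly independent and its $\beta$'s are bounded. For $t=0$ this holds because $O_0^+$ is deterministic.

Assume the statement for $t-1$. Since $\langle\mathbf w^*,\boldsymbol\xi_{t-1}\rangle=1+o(1)$, we have $\mathbf w^*\notin O_{t-1}^+$ with probability tending to one. Affine independence of the queries then makes $\mathbf v_{k,1},\dots,\mathbf v_{k,t}$ linearly independent. By the definition of $\beta$,

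$$\sqrt a\,\mathbf q_{k,\tau}+\beta_{k,\tau}\mathbf w^*\in O_{t-1}^+\qquad(\tau\le t). \tag{6.12}$$

Taking the inner product with $\boldsymbol\xi_{t-1}$ gives

$$\sqrt a\,\langle\mathbf q_{k,\tau},\boldsymbol\xi_{t-1}\rangle+\beta_{k,\tau}=(1+|\beta_{k,\tau}|)\,o(1).$$

This bounds $\beta_{k,t}$ and proves (6.4) for $t-1$.

The new vectors $\mathbf g_{k,t}$ are asymptotically orthogonal to each other, to $O_{t-1}^+$, to $\boldsymbol\xi_{t-1}$ and to all $\mathbf q_{l,t}$. So the projection of $\boldsymbol\xi_t$ onto $O_{t-1}^+$ is $o(1)$, and

$$\langle\boldsymbol\xi_t,\boldsymbol\ell_{k,t}\rangle=\sqrt a\,\langle\boldsymbol\xi_{t-1},\mathbf q_{k,t}\rangle+\beta_{k,t}+o(1)=o(1).$$

By Lemma 6.1, $O_t=O_{t-1}^++\operatorname{span}\{\boldsymbol\ell_{k,t}\}_k$. Write a unit vector of $O_t$ as $\mathbf o+\sum_k\lambda_k\boldsymbol\ell_{k,t}$ with $\mathbf o\in O_{t-1}^+$. Inner products with the $\mathbf g_{k,t}$ show that the $\lambda_k$, and hence $\|\mathbf o\|$, are uniformly bounded. Thus the projection of $\boldsymbol\xi_t$ onto $O_t$ is $o(1)$.

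Finally, by (6.1) and (6.12), each $\mathbf g_{k,\tau}$ with $\tau\le t$ lies within $o(1)$ of $O_t+\beta_{k,\tau}\mathbf w^*$. So $\boldsymbol\xi_t$ lies within $o(1)$ of $O_t$ plus a bounded multiple of $\mathbf w^*$. Apply (6.11) to an orthonormal basis of $O_t^+\cap O_t^\perp$ to complete the induction.

On success $\hat{\mathbf w}\in O_T^+$ has norm at most two, which gives the last assertion of the lemma. ∎

#### 6.2.2 Proof of Lemma 6.3

After round $t$, treat the workers in turn. For worker $k$, take a top unit eigenvector of the covariance of $\mathbf b_{k,t}$ given $\mathbf w^*$ and all symbols so far. Append the inner product of $\mathbf b_{k,t}$ with it, rounded to a multiple of $1/d$. This symbol takes $O(d)$ values.

The conditional variance in that direction is now at most $d^{-2}$. By the law of total variance, the expected trace of the conditional covariance falls by at least the expected top eigenvalue minus $d^{-2}$. The initial trace is bounded. Repeat the operation. After some deterministic number of repetitions, at most $\sqrt d$, the expected top eigenvalue is $O(d^{-1/2})$, and we stop there. All appended symbols together carry $O(\sqrt d\log d)$ bits.

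Every symbol, original or appended, is a function of $\mathbf w^*$, the earlier symbols and a single $\omega_k$. For fixed $\mathbf w^*$, the event that a given sequence of symbols occurs is therefore a product set in $(\omega_1,\dots,\omega_K)$. So the $\omega_k$ are independent given $\mathcal G_t$, and the symbols appended for other workers do not change the conditional law of $\mathbf b_{k,t}$. For $\mathbf v$ as in the lemma,

$$\mathbb E\langle\mathbf e_{k,t},\mathbf v\rangle^2=\mathbb E\big[\mathbf v^T\operatorname{Cov}(\mathbf b_{k,t}\mid\mathcal G_t)\,\mathbf v\big]=O(d^{-1/2}).\qquad∎$$

### 6.3 Optimizing the schedule (Proof of Theorem 3.2)

*The upper bound.* For a small $c>0$, take $p_{k,t}=c\gamma^{t-1}(\gamma-1)/K$. Then $P_t=1-c+c\gamma^t$, so $P_t/P_{t-1}\le\gamma$ and $P_T\ge c\gamma^T$. By (2.1),

$$N_{k,t}=aN_{k,t-1}+\frac{c\gamma^{t-1}(\alpha-\gamma)}K+a(1-c)+\frac cK .$$

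If $\gamma>a$, the bound $N_{k,t}\ge\frac{c\gamma^t(\alpha-\gamma)}{K(\gamma-a)}$ holds at $t=1$ for small $c$, and the recursion preserves it. Hence

$$\frac{p_{k,t}}{N_{k,t}}\le\frac{(\gamma-1)(\gamma-a)}{\gamma(\alpha-\gamma)}.$$

If $\gamma\le a$, then $N_{k,t}\ge a^t(1-c)$, so $p_{k,t}/N_{k,t}\le c/(1-c)$. In both cases (2.3) shows that, for small $c$ and $\epsilon$, every round of Algorithm 1 fits within any sum rate above $R_+(\gamma)$.

*Preparation for the lower bounds.* If $\sigma$ is attainable at sum rate $R$, Theorem 3.1(II) gives $RT\ge B_T(\gamma'^{-T})$ for every $\gamma'\in(1,\gamma)$ and all large $T$. By continuity of $R_\pm$, it suffices to bound the cost of admissible schedules with $P_T\ge\gamma^T$. The case $\gamma\le a$ follows from $C(p)\ge0$, so assume $\gamma>a$. This forces $K\ge2$. Below, $O(1)$ is independent of $T$ and of the schedule.

For $\zeta>\max(1,a)$ and $\max(1,a)\le x<\zeta$, define

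$$\psi_\zeta(x)=\ln\Big(1+\frac{(x-1)(x-a)}{x(\zeta-x)}\Big)=\ln\frac{1-\theta/x}{1-\theta},\qquad\theta=\frac{x-a}{\zeta-a}.$$

Put $b=(1+a-\zeta)/a$. Then $b<1/\zeta$, because $(\zeta-1)(\zeta-a)>0$. Differentiating in $\ln x$ gives

$$\frac{d\psi_\zeta}{d\ln x}=\frac x{\zeta-x}-\frac1{1-bx},\qquad\frac{d^2\psi_\zeta}{d(\ln x)^2}=\frac{x/\zeta}{(1-x/\zeta)^2}-\frac{bx}{(1-bx)^2}>0. \tag{6.13}$$

Since $\psi_\zeta$ is nonnegative and vanishes at the left endpoint, it is convex and increasing in $\ln x$.

We also shift the variables to make (2.1) homogeneous. Let

$$I_{k,t}=\frac a{\alpha-1}+\sum_{\tau\le t}p_{k,\tau},\qquad S_t=\sum_kI_{k,t}=P_t+\frac1{\alpha-1},\qquad\chi=\frac{\alpha-1}\alpha .$$

Then

$$N_{k,t}+I_{k,t}=a(S_{t-1}+N_{k,t-1}),\qquad S_T/S_0\ge\chi\gamma^T. \tag{6.14}$$

Write $\mathcal C_t=\sum_k\ln(A_{k,t}/N_{k,t})\ge0$, so that $\sum_t\mathcal C_t=(2\ln2)\,C(p)$.

*The bound $R_-$.* Define $\Lambda_1=aS_0$ and $\Lambda_{t+1}=a(\Lambda_t+S_t)$. By induction $\Lambda_t$ is increasing and $N_{k,t}+I_{k,t}\le\Lambda_t$. Therefore

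$$\mathcal C_t\ge\sum_k\ln\frac{\Lambda_t-I_{k,t-1}}{\Lambda_t-I_{k,t}}.$$

Let $\theta_{k,t}=I_{k,t}/\Lambda_t$, with average $\theta_t$ over $k$, and let $x_t=\Lambda_{t+1}/\Lambda_t=a+\alpha\theta_t$. We have $I_{k,0}/\Lambda_1=1/\alpha$. Shifting the index in the numerators and dropping a nonnegative final term gives

$$\sum_t\mathcal C_t\ge K\ln\chi+\sum_{t,k}\ln\frac{1-\theta_{k,t}/x_t}{1-\theta_{k,t}}\ge K\ln\chi+K\sum_t\psi_{\alpha+a}(x_t).$$

The last step is Jensen's inequality, since the summand is convex in $\theta_{k,t}$ when $x_t\ge1$. Also $\prod_tx_t\ge S_T/S_0\ge\chi\gamma^T$. The tangent to $\psi_{\alpha+a}$ at $\ln\gamma$ now gives $\sum_t\mathcal C_t\ge KT\psi_{\alpha+a}(\gamma)-O(1)$. This proves $R^*\ge R_-$.

*Equality at high rates.* Assume $\varepsilon:=(\alpha-\gamma)/(\alpha-1)<10^{-3}$. We must show

$$\sum_t\mathcal C_t\ge KT\psi_\alpha(\gamma)-O(1). \tag{6.15}$$

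Let bars denote averages over $k$, and put $\nu_t=\bar N_t/S_t$. From (6.14),

$$S_t(1+K\nu_t)=\alpha S_{t-1}(1+\nu_{t-1}),\qquad K\bar A_t=S_{t-1}(\alpha-1+\alpha\nu_{t-1}).$$

Define

$$\gamma_t=\frac{\alpha(1+\nu_t)}{1+K\nu_t},\qquad f_1(\nu)=\ln\Big(1-\frac1{\alpha(1+\nu)}\Big),\qquad f_2(\nu)=\ln\Big(1+\frac1{K\nu}\Big).$$

Then $a<\gamma_t<\alpha$ for $t\ge1$, and $\prod_{t=1}^T\gamma_t\ge S_T/S_0\ge\chi\gamma^T$. Whenever $\gamma_t>1$, we have $f_1(\nu_t)+f_2(\nu_t)=\psi_\alpha(\gamma_t)$. The cost of a round splits as

$$\mathcal C_t=K\big(f_1(\nu_{t-1})+f_2(\nu_t)\big)+\Gamma_t-F_t, \tag{6.16}$$

where $\Gamma_t=\sum_k\ln(\bar N_t/N_{k,t})\ge0$ and $F_t=\sum_k\ln(\bar A_t/A_{k,t})\ge0$.

Call $t\in\{1,\dots,T\}$ *good* if $K\nu_t\le\chi/16$, and *bad* otherwise. Good times have $\gamma_t>1$. We claim that if $t-1$ and $t-2$ are good, then

$$F_t\le\min\{K/4,\ (\Gamma_{t-1}+\Gamma_{t-2})/2\}. \tag{6.17}$$

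To see this, write $N_{k,t}=\bar N_t(1+u_{k,t})$, so that $-1<u_{k,t}\le K-1$ and $\sum_ku_{k,t}=0$. Two uses of (6.14) give

$$A_{k,t}=a(S_{t-1}-S_{t-2})+(1+a)N_{k,t-1}-aN_{k,t-2}.$$

Since $K\bar A_t\ge(\alpha-1)S_{t-1}$, it follows that

$$A_{k,t}/\bar A_t=1+c_1u_{k,t-1}-c_2u_{k,t-2},\qquad0\le c_1\le\tfrac18,\quad0\le c_2\le\tfrac1{16K}.$$

This ratio is at least $13/16$, which gives $F_t\le K/4$.

For the other bound, let $\varphi(u)=u-\ln(1+u)$, a nonnegative convex function. Then $\Gamma_t=\sum_k\varphi(u_{k,t})$ and

$$F_t=\sum_k\varphi(c_1u_{k,t-1}-c_2u_{k,t-2})\le\frac12\sum_k\big[\varphi(2c_1u_{k,t-1})+\varphi(-2c_2u_{k,t-2})\big].$$

On $(-1,K-1]$ we have $\varphi(2c_1u)\le\varphi(u)$ and $\varphi(-2c_2u)\le4c_2^2u^2\le u^2/(2K)\le\varphi(u)$. This proves (6.17).

Call $t$ *regular* if $t$, $t-1$ and $t-2$ are all good. Sum (6.16) over a maximal interval of regular times. The first two terms $F_t$ total at most $K/2$, and by (6.17) the remaining ones total at most the sum of the $\Gamma_t$. The values of $f_1$ at two good times differ by at most $1/32$. So on each such interval,

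$$\sum_t\mathcal C_t\ge K\sum_t\psi_\alpha(\gamma_t)-K. \tag{6.18}$$

Suppose there are $m$ bad times. Then there are at most $m+1$ such intervals and at most $3m+2$ irregular times. At a bad time,

$$\ln\frac\alpha{\gamma_t}\ge\frac{(K-1)\nu_t}{1+K\nu_t}\ge\frac\chi{34}.$$

Also $\ln(\alpha/\gamma)\le1.01\,\varepsilon\chi$. Since $\sum_t\ln(\gamma_t/\gamma)\ge\ln\chi$, we get

$$\sum_{t\text{ regular}}\ln\frac{\gamma_t}\gamma\ge m\chi\Big(\frac1{34}-3.03\,\varepsilon\Big)-O(1).$$

Let $\lambda$ be the slope of $\psi_\alpha$ at $\ln\gamma$. Because $K\ge2$, we have $a(\gamma-1)\le\gamma(\alpha-1)/2$. Hence (6.13) gives

$$\lambda=\frac\gamma{\alpha-\gamma}-\frac a{\gamma(\alpha-1)-a(\gamma-1)}\ge\frac{1-\varepsilon}{\varepsilon\chi}-\frac1\chi\ge\frac{0.99}{\varepsilon\chi}.$$

In addition $\psi_\alpha(\gamma)\le\ln(1/\varepsilon)$. Apply the tangent inequality in (6.18), and use $\mathcal C_t\ge0$ at irregular times. This yields

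$$\frac1K\sum_t\mathcal C_t\ge T\psi_\alpha(\gamma)+m\Big(\frac{0.029}\varepsilon-4-3\ln\frac1\varepsilon\Big)-O(1).$$

The bracket is positive for $\varepsilon<10^{-3}$, which proves (6.15).

Finally, for $K\ge2$ we have $R_+(\gamma)\to\infty$ as $\gamma\uparrow\alpha$. Since $R^*$ is nonincreasing in $\sigma$, it is infinite for $\sigma\le1/\sqrt\alpha$. ∎

### 6.4 Worst-case consequences (Proof of Corollary 3.3)

Let $\gamma=\sigma_{\rm HB}^{-2}$. For any $\alpha>\gamma$, the planted instance has limiting condition number $\big(\frac{\sqrt\alpha+1}{\sqrt\alpha-1}\big)^2<\kappa$. After a fixed rescaling, it belongs to the class with probability tending to one. A guarantee on the class therefore applies to it.

For (I), let $\alpha\downarrow\gamma$. By Theorem 3.2 the required rate is eventually $R_+(\gamma)$, which tends to infinity.

For (II), take $\alpha=2$, whose limiting condition number is $17+12\sqrt2<34$. Then $a\le1$, and Theorem 3.2 gives $R^*(\sigma)>\log(1/\sigma)$ for every $\sigma<1$. ∎

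## 7 Appendix

The results carry over to the labels of [1] when each worker uses the least squares loss on its positively labeled samples. We make no claim about gradients of the nonconvex ReLU loss.

**Proposition 7.1.** *Let $y_i=\max(0,\langle\mathbf x_i,\mathbf w^*\rangle)$ and $\alpha>2$, and restrict the sums in (1.1) to samples with $y_i>0$. Then Theorems 3.1 and 3.2 hold with $\alpha/2$ and $a/2$ in place of $\alpha$ and $a$.*

*Proof.* Replacing $\mathbf x_i$ by $-\mathbf x_i$ preserves its law and the matrix $\mathbf x_i\mathbf x_i^T$, and flips the sign of $\langle\mathbf x_i,\mathbf w^*\rangle$. These signs are therefore fair coins, independent of $\mathbf w^*$ and of the matrices $\mathbf x_i\mathbf x_i^T$. Given the signs, the gradients have exactly the law of Section 2.1, with $n_k$ replaced by the number of positive labels at worker $k$. That number divided by $d$ tends to $a/2$ in probability. Both theorems hold for every sequence of sample counts with this limit, and Algorithm 1 depends only on the limit. ∎
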